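# On Regret with Multiple Best Actions: Adaptation Is Free for Three Steps but Not for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which every state has an enormous action set, and an *unknown* fraction, at least $1/K$, of these actions is optimal. For bandits, Zhu and Nowak proved that no algorithm is minimax optimal for all $K$, and they found the best possible trade-off. We show that when states are numerous this trade-off can be improved, by an amount that depends on the episode length $H$. For $H=2,3$, one algorithm is minimax optimal for every $K$, up to polylog factors and without side information. For $H\ge4$ we prove that this is impossible, and we determine the range of $K$ on which learning remains possible. With $\tau$ episodes per state and $H\geq3$, an algorithm that is optimal at $K=2$ can have sublinear regret for $K$ up to $\tau^{1/(2-2^{3-H})}$, and no further. The exponents $1,\frac23,\frac47,\frac8{15},\dots$ decrease to the bandit value $\frac12$.

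## 1 Introduction

A learner that faces more actions than it can try may still do well if many of them are optimal. If one arm in $K$ is best and $K$ is known, subsampling gives regret $\widetilde O(\sqrt{K\tau})$ over $\tau$ rounds. Zhu and Nowak [17] settled the case of unknown $K$. For a parameter $b\ge\sqrt\tau$, their algorithm MOSS++ has regret
$$\widetilde O\big(b+\tau K/b\big),\tag{1}$$
and this trade-off is the best possible. In particular, an algorithm that is optimal when half of the arms are best cannot learn once $K\gg\sqrt\tau$.

Their motivating application is recommendation. A recommender system serves many users, and it meets each of them in short sessions where one choice affects the next. We model this by an episodic Markov decision process (MDP) with many states $S$, a constant episode length $H$, and $T=S\tau$ episodes. For known $K$, the minimax regret is $\widetilde\Theta(S\sqrt{K\tau})$ for every fixed $H\ge2$, as if the states were separate bandits. One might expect the best trade-off for unknown $K$ to be $S$ times (1). We show that it is polynomially better, and that its exponents depend on $H$.

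### 1.1 Contributions and paper organization

Section 2 defines the problem. Let $\kappa=1-2^{2-H}$ for $H\ge3$, and $\kappa=1/2$ for $H=2$. Section 3 gives an algorithm that, for $S\ge\tau^{H+3}$ and all $K$ simultaneously, has regret
$$S\cdot\widetilde O\big(bK^{1-\kappa}+\tau K^{\kappa}/b\big).$$
Setting $\kappa=1$ would recover (1). For $H\le3$ and $b=\sqrt\tau$, the bound is the minimax rate.

Section 4 proves a lower bound with the same exponent $\kappa$. For algorithms that are optimal at $K=2$, the two results give the following thresholds.

| | bandits [17] | $H=2,3$ | $H=4$ | $H=5$ | $H=6$ |
|---|---|---|---|---|---|
| largest learnable $K$ | $\tau^{1/2}$ | $\tau$ | $\tau^{2/3}$ | $\tau^{4/7}$ | $\tau^{8/15}$ |

Section 4 also shows that a condition of the form $S\ge\tau^{H\pm O(1)}$ is necessary. Section 5 states what remains open. The main proofs are in the Appendix.

### 1.2 Related work

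**Multiple best arms.** De Heide et al. [3] prove gap-dependent bounds for the problem of [17]. Ji et al. [6, 7] determine its minimax regret up to constants and extend the impossibility of adaptation to nearly all numbers of best arms. Contextual versions follow from the smoothed regret bounds of Krishnamurthy et al. [9] and Zhu and Mineiro [16]. When tuned for the easiest problems, those bounds grow linearly in $K$, like (1). None of these works considers transitions.

**Adaptivity to unknown parameters.** Trade-offs of the form (1) go back to Lattimore [10], Locatelli and Carpentier [12], and Hadiji [5]. Our outer loop borrows its schedule of longer iterations on fewer actions from [5, 17]. The idea that testing a model can be cheaper than learning a larger one appears in Foster et al. [4] and Kong et al. [8] for linear contextual bandits.

**Techniques.** Our test samples constraints and then collects the violated ones, as in Clarkson's algorithm for linear programming [2]. It explores with $1/n$ bonuses, as in [13], and with batched updates, as in [15]. The last layer of our hard instance uses moment matching [11, 14]. The new ingredient, in both bounds, is a recursion that squares the explored fraction of actions once per layer.

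## 2 Problem statement and notation

An MDP has $S$ states in $H\ge2$ layers, and the first layer is a single state $s_1$. Every state has $n$ actions, where $n$ may be arbitrarily large. Pulling a *pair* $z=(s,a)$ gives a random reward in $[0,1]$ with mean $r(z)$, and a random state in the next layer. We write $Pf(z)$ for the expectation of $f$ at that state. All functions of states are zero after layer $H$.

The learner knows the layers but not the rewards or transitions. It plays $T=S\tau$ episodes, where $\tau\ge2$ is an integer. Its regret is
$$R_T=T\,V^\star(s_1)-\mathbb E[\text{total reward}].$$
An action is *best* at $s$ if it maximizes $Q^\star(s,\cdot)$. Let $\mathcal M(K)$ be the class of MDPs in which every state has at least $n/K$ best actions. Put
$$g=\max\{H-2,1\},\qquad \kappa=1-2^{-g},\qquad L=\lceil C_H\log T\rceil,$$
where $C_H$ is a large constant. We treat $H$ as fixed. We write $x\lesssim y$ if $x\le L^Cy$ for some $C$ depending only on $H$.

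**Known hardness.** For $2\le K\le\tau$, the minimax regret on $\mathcal M(K)$ is $\widetilde\Theta(S\sqrt{K\tau})$. The upper bound is Theorem 1 below with $b=\sqrt\tau K^{\kappa-1/2}$.

The lower bound is standard. Send $s_1$ to a uniformly random one of $\lfloor S/2\rfloor$ states, each holding an independent $\lfloor K\rfloor$-armed bandit drawn from the hard prior of [1]. Each state is visited at least $\tau$ times with probability at least $1/2$, and the other states carry no information about it. So each state contributes $\Omega(\sqrt{K\tau})$.

## 3 An adaptive algorithm

The algorithm guesses a hardness $k$ and draws a small *core* of actions in every state. It then looks for an action that beats the core, and it doubles $k$ when it finds one. All actions are drawn uniformly with replacement, and repeated draws count as distinct actions.

> **Algorithm 1.** Input: $b\in[\sqrt\tau,\tau^\kappa]$. Stop after $T$ episodes.
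>
> For $k=2,4,8,\dots$:
> 1. Draw a core of $kL$ actions in every state.
> 2. For $\Delta=1,\frac12,\frac14,\dots$, run Test$(\Delta,\bar K)$ with $\bar K=\max\{k,(b\Delta)^{1/\kappa}\}$. At the first alarm, go to the next $k$.

> **Algorithm 2: Test$(\Delta,\bar K)$.** Set $A=\lceil\bar KL\rceil$, $p_i=(k/\bar K)^{2^{i-g}}$ and $M_i=p_i\bar K$.
> 1. Draw $A$ *candidate* actions in every state. Play $L^4\tau^3A^{H-1}$ episodes with uniformly random candidates. Let $\mathcal Z$ consist of all candidate pairs at the visited states.
> 2. For each power of two $\epsilon\in[\Delta/(4H),1]$, set $\sigma=8HL\epsilon$ and $N=\lceil L^cSM_0/(\epsilon\Delta)\rceil$. Then, in rounds $i=0,\dots,g$:
>    - Draw independent sets $\mathcal R$ and $\mathcal F$, each containing every candidate pair independently with probability $p_i$.
>    - Run Explore on the list $\mathcal L=\text{core}\cup\mathcal Z\cup\mathcal R$.
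>    - Run Audit on $\mathcal F$.

The constant $c$ depends only on $H$. Note that
$$p_{i+1}=p_i^2,\qquad M_{i+1}=p_iM_i,\qquad M_0=\bar K^\kappa k^{1-\kappa},\qquad M_g=k.$$

Both subroutines use a value estimate $\widehat V(s)$ and an uncertainty $W(s)\in(0,1]$. They split the pulls of each pair into batches of sizes $1,2,4,\dots$. A batch of size $\ell$, with rewards $r_j$ and next states $s'_j$, gives the *report*
$$\hat q=\frac1\ell\sum_j\big(r_j+\widehat V(s'_j)\big),\qquad \Sigma=\sum_jW(s'_j),\qquad \hat w=\frac{2(\Sigma+L)}{\ell}.$$
Each term uses $\widehat V$ and $W$ as they were at the start of its episode.

**Explore.** Every listed pair starts *active*, with record $(q,w)=(0,1)$. Let $\nu(s)$ count the visits to $s$ in this call. Let $\widehat V(s)$ be the largest $q$ among active core pairs at $s$. Let $W(s)$ be
$$\max\Big\{\min\{1,\,100L^2M_i/\nu(s)\},\ \max_{z\text{ active at }s}w(z)\Big\},$$
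rounded up to a power of two. For $N$ episodes, always pull the active pair with the largest $w$. After each episode:

- A pair that has completed a batch replaces its record by $(\hat q,\hat w)$ if $\hat w<w$.
- While some active $z=(s,a)$ has $\widehat V(s)-q(z)>\sigma+12\sqrt{W(s)}$, deactivate it.

At the end, raise an alarm if some active $z=(s,a)$ has $q(z)-\widehat V(s)>2\sqrt{W(s)}$.

**Audit.** Freeze the records, $\widehat V$ and $W$. For each layer $h$, replay the $N$ policies used by Explore, with one change. If the state $s$ reached in layer $h$ has $W(s)<1$ and has an unfinished pair in $\mathcal F$, pull that pair. Then complete the episode using the active core pairs with the largest $q$.

After each batch of such a pair, put $\hat G=\widehat V(s)-\hat q$. The pair is finished by the first of these rules that applies, if any:

1. If $\hat G<-2\sqrt{\hat w}$, raise an alarm.
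2. If $\hat G>\sigma+2\sqrt{\hat w}$, discard the pair.
3. If $\Sigma>5L$, add the pair to $\mathcal Z$.
4. If $\ell W(s)\ge L$, discard the pair.

### 3.1 Analysis and discussion

In this section and Appendix A, rewards are divided by $H$, so all values lie in $[0,1]$. Let $V$ be the optimal value function of the MDP restricted to the core. For any pair $z=(s,a)$, put
$$Q(z)=r(z)+PV(z),\qquad G(z)=V(s)-Q(z).$$
By telescoping, an episode with pairs $z_1,\dots,z_H$ has expected regret
$$\underbrace{V^\star(s_1)-V(s_1)}_{\text{approximation error}}+\underbrace{\mathbb E\textstyle\sum_hG(z_h)}_{\text{learning error}}.\tag{2}$$
We call $\sum_h\max\{G(z_h),0\}$ the *cost* of the episode.

A single pair with $G<0$ refutes the guess. The difficulty is that such pairs may be reachable only through other rare actions. Explore makes $W(s_1)$ small. So if an optimal trajectory reaches a poorly explored state, $W$ must jump upward somewhere along it. A sampling argument shows that few pairs of low cost cause a jump, so all those that Audit finds can be kept.

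Round $i$ therefore secures one more step on a fraction $p_i$ of the relevant trajectories. The next round has that much less traffic to work with, which forces $p_{i+1}=p_i^2$. At most $g$ steps need securing.

**Proposition 1.** *Let $S\ge\tau^{H+3}$, $2\le k\le\bar K\le2\tau$, and let $\Delta\in[1/\tau,1]$ be a power of two. Run to completion, Test lasts at least $SM_0/\Delta^2$ episodes and $\lesssim SM_0/\Delta^2$ episodes. For any fixed core, with probability at least $1-T^{-3}$:*

*(a) its total cost is $\lesssim SM_0/\Delta$;*

*(b) it raises an alarm only if some pair has $G<0$;*

*(c) it raises an alarm if the MDP is in $\mathcal M(\bar K)$ and $V^\star(s_1)-V(s_1)>\Delta$.*

**Theorem 1.** *Let $S\ge\tau^{H+3}$ and $b\in[\sqrt\tau,\tau^\kappa]$. For every $K\ge2$, Algorithm 1 satisfies*
$$\sup_{\mathcal M(K)}R_T\lesssim S\big(bK^{1-\kappa}+\tau K^\kappa/b\big).$$

**Remark 1.** For $H\le3$ and $b=\sqrt\tau$, this is $\widetilde O(\sqrt{SKT})$ for all $K$. In bandits, Zhu and Nowak obtain such a guarantee by giving the learner the optimal mean. Algorithm 1 needs no such information.

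## 4 Lower bound and optimality

### 4.1 Lower bound

**Theorem 2.** *Let $H\ge3$ and $S\ge\tau^2$, and let $T$ be sufficiently large in terms of $H$. Let $2\le K'\le K\le\tau$ be integers. For every algorithm,*
$$\sup_{\mathcal M(K')}R_T\le\frac{S\,K^\kappa(K')^{1-\kappa}}{\log^6T}\quad\Longrightarrow\quad\sup_{\mathcal M(K)}R_T\ge\frac{T}{\log^4T}.$$

The hard instance is a maze. Each state in layers $2,\dots,H-1$ hides one gate among $K$ groups of actions. A learner that visits each state of a layer $v$ times finds about a fraction $v/K$ of the gates. It then visits each state of the next layer about $v^2/K$ times, so every layer squares $v/K$.

Whether the maze is worth entering shows only after about $K'$ visits to each state of the last layer. This takes about $SK^\kappa(K')^{1-\kappa}$ entries, and each entry incurs regret if the answer is no.

With few states, no improvement over (1) is possible.

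**Proposition 2.** *Let $S\ge2H$, let $K\ge2$ be an integer, and put $d=\min\{\lfloor S/(2H)\rfloor,K^{H-1}\}$. If $\sup_{\mathcal M(2)}R_T\le B$, then $\sup_{\mathcal M(2K)}R_T\ge\frac{T}{704}\min\{1,dK/B\}$.*

For $S\le K^{H-1}$ and $B=Sb$, this is the bandit trade-off multiplied by $S$. Taking $K=\tau^\alpha$ with $\alpha$ near $1$, it also rules out simultaneous minimax optimality when $S=\tau^\gamma$ with $0<\gamma<H-\frac12$.

### 4.2 Rate functions

Fix $\gamma\ge H+3$, set $S=\lceil\tau^\gamma\rceil$, and let $\tau\to\infty$. The following definition adapts that of [5, 17].

**Definition 1.** An algorithm *achieves* $\theta:[0,1]\to[0,1]$ if $\sup_{\mathcal M(2\tau^\alpha)}R_T/S=O(\tau^{\theta(\alpha)+\xi})$ for all $\alpha\in[0,1]$ and $\xi>0$.

By Theorem 1, taking $b=\tau^\beta$ with $\beta\in[1/2,\kappa]$ achieves
$$\theta_\beta(\alpha)=\min\big\{\max\{\beta+(1-\kappa)\alpha,\ 1+\kappa\alpha-\beta\},\,1\big\}.$$
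This function has $\theta_\beta(0)=\beta$ and is below $1$ exactly on $[0,\beta/\kappa)$.

**Theorem 3.** *The minimax rate function $(1+\alpha)/2$ is achievable if and only if $H\in\{2,3\}$. For $H\ge4$ and $\beta\in[1/2,\kappa]$, every achievable $\theta$ satisfies the following.*

*(a) If $\theta(0)\le\beta$, then $\theta(\alpha)=1$ for all $\alpha>\beta/\kappa$.*

*(b) If $\theta<1$ on $[0,\beta/\kappa)$, then $\theta(\alpha)\ge\beta+(1-\kappa)\alpha$ on that interval.*

*Proof.* For $H\le3$ we have $\theta_{1/2}(\alpha)=(1+\alpha)/2$. For $H\ge4$, apply Theorem 2 with $K=\max\{2,\lfloor\tau^\alpha\rfloor\}$ and $K'=\max\{2,\lfloor\tau^{\alpha'}\rfloor\}$. Since $\log T=O(\log\tau)$,
$$\theta(\alpha)<1\quad\Longrightarrow\quad\theta(\alpha')\ge\kappa\alpha+(1-\kappa)\alpha'\ \text{ for all }\alpha'\le\alpha.$$
Taking $\alpha'=0$ gives (a), and letting $\alpha\uparrow\beta/\kappa$ gives (b). Since $\kappa>1/2$, part (a) with $\beta=1/2$ excludes the minimax rate function. ∎

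## 5 Conclusion

In MDPs with many states, the bandit trade-off for an unknown number of best actions can be improved. It disappears for episodes of two or three steps and returns at four. The range of learnable hardness then shrinks toward the bandit range as $H$ grows.

Two questions remain open. For $H\ge4$, Theorem 3 shows that the range of $\theta_\beta$ and its first branch are optimal, but we have not determined the optimal rate on the second branch. We have also not treated state counts between $\tau^{H-1/2}$ and $\tau^{H+3}$.

## A Omitted proofs for Section 3

### A.1 The two subroutines

**Lemma 1.** *Let $X_j\in[0,1]$ be adapted, with conditional means $\bar X_j$. With probability at least $1-2e^{-L}$, all partial sums satisfy*
$$\sum X_j\le2\sum\bar X_j+L\qquad\text{and}\qquad\sum\bar X_j\le2\sum X_j+2L.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum(X_j-2\bar X_j)$ and $\exp\sum(\bar X_j/2-X_j)$ are supermartingales. Apply Ville's inequality. ∎

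Fix one call of Test. Below we use $(LT)^{O(1)}$ probabilistic statements, each failing with probability at most $2e^{-L}$. We choose $C_H$ after $c$, large enough that all of them hold with probability at least $1-T^{-3}$, and that $1+\log_2N$ and the number of scales $\epsilon$ are at most $L$. We argue on this event throughout.

By Lemma 1, each of $\mathcal R$ and $\mathcal F$ has at most $2p_iA+L\le5LM_i$ pairs per state.

Say that a pair $z=(s,a)$ *violates* a function $W$ if
$$PW(z)>W(s)\qquad\text{and}\qquad G(z)\le\sigma+10\sqrt{PW(z)}.$$

**Lemma 2 (Explore).**

*(i) At all times, every listed pair and every state satisfy*
$$|q(z)-Q(z)|\le\sqrt{w(z)},\qquad PW(z)\le w(z),\qquad|\widehat V(s)-V(s)|\le\sqrt{W(s)}.$$

*(ii) Listed pairs with $G\le\sigma$ stay active. No listed pair violates the final $W$.*

*(iii) Put $U=SM_i+|\mathcal L|$. The final $W$ has $W(s_1)\lesssim U/N$, and the total cost is $\lesssim N\sigma+\sqrt{NU}$.*

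*Proof.* The function $W$ never increases over time. We prove (i) by induction; it holds initially.

Consider a completed batch of $z$. Hoeffding's inequality puts the average of $r_j+V(s'_j)$ within $\sqrt{L/\ell}$ of $Q(z)$. By induction and Jensen's inequality, replacing $V$ by $\widehat V$ changes this average by at most $\sqrt{\Sigma/\ell}$. Lemma 1 and monotonicity give $\ell\,PW(z)\le2\Sigma+2L$ for the current and all later $W$. Thus
$$|\hat q-Q(z)|\le\sqrt{\hat w},\qquad PW(z)\le\hat w.\tag{3}$$
This maintains the first two claims.

For an active pair, $\widehat V(s)-q(z)$ is within $2\sqrt{W(s)}$ of $G(z)$. So at the moment a pair is deactivated,
$$G(z)>\sigma+10\sqrt{W(s)}\ge\sigma+10\sqrt{PW(z)}.\tag{4}$$
In particular, a core pair with $G=0$ stays active, which maintains the third claim.

For (ii), a deactivated pair does not violate the final $W$, by (4) and monotonicity. An active pair has $PW(z)\le w(z)\le W(s)$.

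For (iii), let $Y_h$ be the sum, over the $N$ episodes, of the current $W$ at the state visited in layer $h$. Each term is at most $2\min\{1,100L^2M_i/\nu(s)\}+2w(z)$, where $z$ is the pair pulled. The minima sum to $\lesssim SM_i$.

During a batch of size $2\ell$, the values $w(z)$ sum to at most $4(\Sigma+L)$, where $\Sigma$ belongs to the preceding batch. Each pair has at most $L$ batches. So the values $w(z)$ in layer $h$ sum to at most $4Y_{h+1}+|\mathcal L|(1+4L^2)$. Since $Y_{H+1}=0$, we obtain $Y_h\lesssim U$ for all $h$. Monotonicity gives $NW(s_1)\le Y_1$.

Finally, each pulled pair has $G(z)\le\sigma+14\sqrt{W(s)}$. The cost bound follows by Cauchy–Schwarz. ∎

**Lemma 3 (Audit).** *Let $z=(s,a)$ range over $\mathcal F$.*

*(i) An alarm at $z$ implies $G(z)<0$. The number of pairs added to $\mathcal Z$ is $\lesssim S$.*

*(ii) If $G(z)\le\sigma$ and $PW(z)>12W(s)$, then $z$ is added or raises an alarm.*

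*(iii) If $G(z)\le-\epsilon$, $PW(z)\le12W(s)$ and $W(s)\le(\epsilon/34)^2$, then $z$ raises an alarm.*

*(iv) The total cost is $\lesssim N\sigma+\sqrt{NU}$.*

*Proof.* By rule 4, every batch has $\ell W(s)<2L$. So a pair needs fewer than $4L/W(s)$ pulls, and a state needs at most $20L^2M_i/W(s)$ visits.

If $W(s)<1$, then $\nu(s)\ge100L^2M_i/W(s)$. Apply Lemma 1 once to Explore and once to the replay for the layer of $s$. The replay visits $s$ at least $(\nu(s)-5L)/4\ge20L^2M_i/W(s)$ times. Hence every pair of $\mathcal F$ at such a state is finished.

Reports still satisfy (3), and $W(s)<2L/\ell\le\hat w$. Therefore
$$|\hat G-G(z)|\le2\sqrt{\hat w}.\tag{5}$$

(i) The claim about alarms follows from (5). Suppose rule 3 finishes $z$. Then $5L<\Sigma\le2\ell\,PW(z)+L$, so
$$PW(z)>2L/\ell>W(s)\qquad\text{and}\qquad\hat w\le6PW(z).\tag{6}$$
Rule 2 did not apply, so $G(z)\le\sigma+4\sqrt{\hat w}\le\sigma+10\sqrt{PW(z)}$. Thus every added pair violates $W$.

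We now count the violating pairs. The values of $W$ are powers of two in $[2^{-L},1]$, so there are at most $(L+1)^S$ possible functions. Put $x=(S\log(L+1)+L)/p_i$. If a fixed function has more than $x$ violating candidate pairs, $\mathcal R$ misses all of them with probability at most $e^{-p_ix}$. A union bound and Lemma 2(ii) show that the actual $W$ has at most $x$ violating candidate pairs. The set $\mathcal F$ is independent of $W$, so it contains at most $2p_ix+L\lesssim S$ of them.

(ii) Here $W(s)<1$, so $z$ is finished. By (5), rule 2 never applies. If $\ell W(s)\ge L$, then $\Sigma\ge\ell\,PW(z)/2-L>5L$, so rule 3 takes precedence over rule 4.

(iii) Again rule 2 never applies. If rule 3 finished $z$, then $\hat w\le72W(s)$ by (6). If rule 4 did, then $\hat w\le12L/\ell\le12W(s)$. In both cases $4\sqrt{\hat w}<\epsilon$, so by (5) rule 1 would have applied first.

(iv) By two applications of Lemma 1, the replayed steps cost at most a constant times the cost of Explore, plus $O(L)$.

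Consider the $j$-th audit pull of $z$, with $j\ge2$. The preceding batch had $\ell>j/4$ and triggered no rule. So its report satisfies
$$PW(z)\le\hat w\le48L/j,\qquad G(z)\le\sigma+4\sqrt{\hat w}.$$
Each core pair $z'=(s',a')$ used later in the episode has $G(z')\le2\sqrt{W(s')}$ and $PW(z')\le W(s')$. The expected cost from this pull onward is therefore at most $\sigma+(4+2H)\sqrt{48L/j}$. The same bound holds trivially for $j=1$.

There are at most $HN$ audit pulls, spread over $|\mathcal F|\lesssim SM_i$ pairs. Summing with Cauchy–Schwarz and applying Lemma 1 proves (iv). ∎

### A.2 Proof of Proposition 1

Step 1 of Test uses $\lesssim\tau^{H+2}$ episodes and puts $\lesssim\tau^{H+3}\le S$ pairs into $\mathcal Z$. By Lemma 3(i), $|\mathcal Z|\lesssim S$ throughout. Since $M_i\ge k$, every round has
$$U\lesssim SM_i,\qquad W(s_1)\lesssim SM_i/N.\tag{7}$$
The exponents of $L$ hidden in (7) do not depend on $c$.

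The bounds on the duration follow from the definition of $N$; for the lower bound use the scale $\epsilon=\Delta$. Each round costs $\lesssim N\sigma+\sqrt{NSM_0}\lesssim SM_0/\Delta$, which proves (a). Lemmas 2(i) and 3(i) prove (b).

For (c), suppose that no alarm is raised. The candidates of a state miss all its best actions with probability at most $e^{-L}$. So on our event, choosing the first best candidate in each state defines an optimal policy $\pi$. Write $z_s=(s,\pi(s))$, and call $s$ *open* if $z_s\in\mathcal Z$. Let $\mathbb P_\pi$ be the law of a trajectory $s_1,\dots,s_H$ of $\pi$.

**Likely states are open.** Put $\lambda=(L\tau)^{-3}$. Suppose $\pi$ visits $s$ with probability at least $\lambda$. Then each episode of step 1 visits $s$ with probability at least $\lambda A^{-(H-1)}$, so step 1 misses $s$ with probability at most $e^{-L}$. Thus all such states, including $s_1$, are open.

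**Choice of scale.** Put $G_h=G(z_{s_h})$ and $D=\sum_h\mathbb E_\pi\max\{-G_h,0\}$. By telescoping,
$$\sum_h\mathbb E_\pi G_h=V(s_1)-V^\star(s_1)<-\Delta.$$
Hence $D>\Delta$ and $\sum_h\mathbb E_\pi\max\{G_h,0\}\le D$.

Fix a layer $h$ with $\mathbb E_\pi\max\{-G_h,0\}\ge D/H$. Values below $\Delta/(2H)$ contribute at most $D/(2H)$ to this expectation. Rounding the other values down to powers of two gives a scale $\epsilon$ of Test with
$$\mathbb P_\pi(G_h\le-\epsilon)\ge\frac{D}{4HL\epsilon}=\frac{2D}\sigma.$$
By Markov's inequality, $\mathbb P_\pi(\max_jG_j>\sigma)\le D/\sigma$. So the event
$$E=\{G_h\le-\epsilon\text{ and }G_j\le\sigma\text{ for all }j\}$$
has $\mathbb P_\pi(E)\ge\Delta/\sigma$. We consider only the rounds at this scale.

**Induction over rounds.** Put $m_0=\Delta/\sigma$ and $m_{i+1}=p_im_i/8$. For $i\le g$ this gives $m_i=8^{-i}(\Delta/\sigma)M_i/M_0$.

Let $E_i$ be the event that $E$ occurs and the trajectory has at least $i$ open states in layers $2,\dots,H-1$, where openness is evaluated after $i$ rounds. We claim that $\mathbb P_\pi(E_i)\ge m_i$ for all $i\le g+1$. This holds for $i=0$.

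Assume the claim for some $i\le g$, and let $W$ be the output of Explore in round $i$. Let $X$ be the set of states $s$ for which $z_s$ satisfies the hypotheses of Lemma 3(ii). Define $Y$ in the same way from Lemma 3(iii).

No state of $X\cup Y$ is open. Indeed, its pair would be active by Lemma 2(ii). For $s\in X$, this gives $PW(z_s)\le W(s)$, a contradiction. For $s\in Y$, it gives $q(z_s)-\widehat V(s)\ge\epsilon-2\sqrt{W(s)}>2\sqrt{W(s)}$, which is an alarm.

Consequently, $\pi$ visits each state of $X\cup Y$ with probability less than $\lambda$. Also $X$ lies in layers $2,\dots,H-1$, because $s_1$ is open and $PW=0$ in layer $H$.

Consider a trajectory in $E$ that avoids $X\cup Y$. It has $PW(z_{s_j})\le12W(s_j)$ for all $j$, and $W(s_h)>(\epsilon/34)^2$. Conditioning layer by layer gives
$$\mathbb E_\pi\Big[W(s_h)\prod_{j<h}\mathbf 1\{PW(z_{s_j})\le12W(s_j)\}\Big]\le12^HW(s_1).$$
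By Markov's inequality and (7), such trajectories have total probability
$$\lesssim\frac{SM_i}{N\epsilon^2}\le L^{-c}\,\frac{\Delta M_i}{\epsilon M_0}\lesssim L^{-c}m_i.$$
We choose $c$ so that this probability is at most $m_i/2$.

Assign each remaining trajectory of $E_i$ to its first state in $X\cup Y$. This gives every state a weight of at most $\lambda$, and the weights sum to at least $m_i/2$. They are independent of $\mathcal F$. Apply Lemma 1 to the weights divided by $\lambda$. The states with $z_s\in\mathcal F$ then carry weight at least
$$p_im_i/4-L\lambda\ge p_im_i/8=m_{i+1}.$$
The inequality holds for large $C_H$, because $\sigma\le8HL$ and each of $\Delta$, $p_i$ and $M_i/M_0$ is at least $1/\tau$.

None of these sampled states is in $Y$, by Lemma 3(iii). So they are all in $X$, and they become open by Lemma 3(ii). Each trajectory assigned to them gains an open state in layers $2,\dots,H-1$. This proves the claim for $i+1$.

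We conclude that $\mathbb P_\pi(E_{g+1})>0$. This is impossible, since there are only $H-2\le g$ such layers. Hence an alarm is raised. ∎

### A.3 Proof of Theorem 1

Since $bK^{1-\kappa}+\tau K^\kappa/b\ge2\sqrt{K\tau}$, the bound is trivial for $K>\tau$. Assume $K\le\tau$.

For a guess $k\ge K$, the core contains a best action in every state with probability at least $1-Se^{-L}$. In that case $V=V^\star$ and $G\ge0$. We may assume this, together with the conclusions of Proposition 1 in every call, at a loss of $O(1)$ in regret. Then all guesses satisfy $k<2K$, and so $\bar K\le2\tau$.

A call with $\Delta<1$ starts only after the call with accuracy $2\Delta$ has completed. Hence $Sk/(2\Delta)^2\le T$. So every call has $\Delta\ge\frac12\sqrt{k/\tau}\ge1/\tau$, and there are $\lesssim1$ calls in total. Since $M_0=\max\{k,b\Delta k^{1-\kappa}\}$, each call costs
$$\lesssim SM_0/\Delta\lesssim S\big(\sqrt{K\tau}+bK^{1-\kappa}\big).\tag{8}$$

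It remains to bound the approximation error in (2). Put $\Delta_\star=K^\kappa/b$. A call with $\Delta\ge\Delta_\star$ has $\bar K\ge K$. If it completes without an alarm, Proposition 1(c) gives $V^\star(s_1)-V(s_1)\le\Delta$.

So during any call the approximation error is at most $2\max\{\Delta,\Delta_\star\}$ per episode. By the duration bound, the terms $2\Delta$ contribute no more than (8), up to polylog factors. The terms $2\Delta_\star$ contribute at most $2T\Delta_\star=2S\tau K^\kappa/b$ in total. ∎

## B Omitted proofs for Section 4

### B.1 Proof of Theorem 2

Let $J+L$ be Binomial$(2L,1/2)$. Put
$$v=\max\{L,\,K'/(6L^2)\},\qquad\eta=1/(6vL^2).$$

**Lemma 4.** *We have $\mathbb P(J=0\mid J\text{ even})\ge L^{-1/2}$. Suppose that, given $J$, we observe $t\le3v$ independent Bernoulli$(u\pm\eta J^2)$ bits, for a fixed $u$ and a fixed sign. The laws of these bits given that $J$ is even and given that $J$ is odd are within $1/L!$ in total variation.*

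*Proof.* For a polynomial $\phi$ of degree below $2L$, the quantity $\mathbb E[(-1)^J\phi(J)]$ is a multiple of its $2L$-th finite difference, so it vanishes. Thus both parities have probability $1/2$, and the conditional moments of $J^2$ agree at all orders below $L$. The first claim follows from $\binom{2L}L\ge4^L/(2\sqrt L)$.

Expand $(\mathrm{Ber}(u)\pm\eta J^2(\delta_1-\delta_0))^{\otimes t}$ in powers of $J^2$. Terms of order below $L$ cancel between the two mixtures. Since $J^2\le L^2$ and $2t\eta L^2\le1$, their $\ell_1$ distance is at most
$$\sum_{j\ge L}\binom tj(2\eta L^2)^j\le\sum_{j\ge L}\frac1{j!}\le\frac2{L!}.\qquad∎$$

**The last layer.** Each of the layers $2,\dots,H$ has $S_0=\lfloor S/H\rfloor$ maze states. Its other states are sinks, which pay nothing and lead to sinks. For large $T$ we have $S_0\ge K$. Take $n$ to be a very large multiple of $2KK'$.

We define two priors on MDPs, called worlds 0 and 1. Each maze state of layer $H$ draws its own independent copy of $J$, conditioned on a parity.

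- **Case $K'<6L^3$.** Half of the actions pay $1/2$. The other half pay Bernoulli$(1/2+\eta-\eta J^2)$. Here $J$ is odd in world 0 and even in world 1.
- **Case $K'\ge6L^3$.** Now $\eta=1/K'$. A uniformly random set of $\eta J^2n$ actions pays $1$, and the other actions pay $0$. Here $J$ is even in world 0 and odd in world 1.

In both cases at least $n/K'$ act
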